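\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\bK}{\mathbf K}
\newcommand{\bg}{\mathbf g}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Adaptivity for the Smoothed\\
Discrepancy Principle with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and M\"ucke recently proposed a discrepancy rule that selects both the
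stopping time of a spectral estimator and its number of random features. Their
main theorem states that the rule attains the minimax rate $n^{-2r/(2r+b)}$ for
smoothness $r\ge 1/2$ and capacity exponent $b$. We give a short, self-contained
proof. One lemma on averages of positive operators handles the sampling of the
inputs, the sampling of the features, and the passage from the empirical to the
population norm. Apart from a standard noise bound, the rest is deterministic.
The proof covers all $r\ge1/2$ and $b\in(0,1]$, with tuning constants that do
not depend on the confidence level. At $b=0$ we show that the stated rate $1/n$
is false and that the correct rate for the rule is $(\log\log n)/n$.
\end{abstract}

\section{Introduction}

A random feature estimator \citep{RR07} has two tuning parameters, the amount of
regularization and the number of features. Suitable choices give the minimax
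rates of kernel regression \citep{CD07,BM18}, as shown by \citet{RR17} for ridge
regression and by \citet{NM25} for general spectral methods. These choices depend
on the unknown regularity of the problem, so one would like to read them off the
data.

\paragraph{Balancing rules.}
The method of \citet{L91} accepts an estimator if it is close to all less
regularized ones. \citet{BMM19} analyze it for kernel methods. For ridge
regression with random features, \citet{WCW26} compare only neighboring
estimators and obtain optimal rates up to logarithms, given enough features.

\paragraph{Residual rules.}
A discrepancy rule stops once the residual is as small as the noise. For fast
rates the residual is smoothed first \citep{BMa12}. \citet{CW21} carried this out
for kernel spectral filters and proved adaptivity over certain ranges of
smoothness. \citet{NM26} test the residual at all smoothing scales and add a
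criterion for the number of features. Their proof of optimality, the only one we
know, compares the rule with an oracle stopping time, splits the bias spectrally,
and reaches the population norm through an auxiliary population estimator. It
imports or adapts seven propositions from \citet{NM25}.

\paragraph{Our approach.}
We need none of these constructions or propositions. Our outside tools are three
standard concentration inequalities and the L\"owner--Heinz inequality. The proof
rests on three observations.
\begin{itemize}
\item The multi-scale residual test implies Lepskii's condition, by the
inequality $y-x\le\sqrt y\,(1-x)$ for $0\le x\le y\le1$. A related link, for
spectral cut-off, appears in \citet{J22}.
\item A telescoping resolvent identity carries a source condition of any order
from an operator to its sample average. Inputs and features are two instances.
This replaces the customary separate treatment of operator monotone and operator
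Lipschitz powers \citep{BPR07,BM18}.
\item The error function lies in the reproducing kernel Hilbert space (RKHS) of
$K+K_M$, where $K$ is the kernel and $K_M$ its approximation. One change of norm
in this space gives the population bound. Changes of norm for stopping rules are
used by \citet{CW21}, and the space of $K+K_M$ by \citet{YNS21}.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:frame} describes the model and the rule, and
Section~\ref{sec:main} states the results. Appendix~\ref{app:A} deduces them from
five estimates, which are proved in Appendix~\ref{app:B}.

\paragraph{Notation.}
We give $\mathbb R^n$ the norm $\|v\|_n^2=\frac1n\sum_i v_i^2$. For a function,
$\|f\|_n$ is the norm of its vector of values at the inputs. Operators are
ordered as quadratic forms. For a positive trace class operator $A$ and $t>0$ we
write
\[
A_t:=I+tA,\qquad \cN_A(t):=\tr(tAA_t^{-1}).
\]

\section{Mathematical Framework}\label{sec:frame}

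The setting is that of \citet{NM26}. The data are $n\ge3$ independent copies
$(x_i,y_i)$ of a pair with $x\sim\rho_x$ and
\[
y=g^*(x)+\epsilon,\qquad \EE[\epsilon\mid x]=0,\qquad
\EE[\epsilon^2\mid x]=\sigma^2>0,
\]
where $\sigma^2$ is known. In vector form we write $Y=\bg+\epsilon$, with
$\bg=(g^*(x_i))_{i\le n}$.

\subsection{Random Features and Regularization}

\begin{assumption}[Kernel]\label{as:kernel}
For a probability space $(\Omega,\pi)$ and measurable functions $\varphi_k$,
\[
K(x,x')=\int\sum_{k=1}^p\varphi_k(x,\omega)\varphi_k(x',\omega)\,d\pi(\omega),
\]
and for each $x$ we have $\sum_k\varphi_k(x,\omega)^2\le\kappa^2$ almost surely.
\end{assumption}

The kernel $K_m$ is obtained by replacing $\pi$ with the empirical measure of $m$
independent draws $\omega_1,\dots,\omega_m$, independent of the data. Draws may
be shared between different values of $m$. Let $\cH$ and $\cH_m$ be the RKHSs of
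$K$ and $K_m$, with $\cH$ separable as usual. The Gram matrices are
$\bK=(K(x_i,x_j)/n)_{i,j}$ and $\bK_m=(K_m(x_i,x_j)/n)_{i,j}$. On $\cH$ we have
the covariance operators
\[
\Sigma=\EE\,K(x,\cdot)\otimes K(x,\cdot),\qquad
\widehat\Sigma=\frac1n\sum_{i=1}^nK(x_i,\cdot)\otimes K(x_i,\cdot).
\]

\begin{assumption}[Regularization]\label{as:filter}
The functions $\phi_t:(0,\kappa^2]\to\mathbb R$, $t\ge1$, are nondecreasing in
$t$, and for some $c_\phi,E>0$,
\[
c_\phi(1\wedge tx)\le x\phi_t(x)\le 1\wedge Etx .
\]
\end{assumption}

We set $\phi_t(0)=0$. A family given only for integer $t$ is extended by
$\phi_t=\phi_{\lfloor t\rfloor}$. The family has \emph{qualification at least}
$r$ if $(1-x\phi_t(x))x^r\le c_rt^{-r}$ for all $t$ and $x$. Define
\[
f_t^m=\frac1n\sum_{i=1}^n\bigl(\phi_t(\bK_m)Y\bigr)_iK_m(x_i,\cdot),\qquad
F_t^m=\bK_m\phi_t(\bK_m),\qquad N_m(t)=\tr F_t^m .
\]
The estimator $f_t^m$ has fitted values $F_t^mY$, and $N_m(t)$ is its empirical
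effective dimension.

\subsection{The Stopping Rule}

\begin{algo}[\citealp{NM26}]\label{alg}
Fix $c,\tilde c>0$ and let
\[
\cM=\{\lfloor e^j\rfloor: j=1,\dots,\lfloor\log n\rfloor\},\qquad
\cT_t=\{te^j:j=0,1,\dots\}\cap[1,n].
\]
For $m\in\cM$, an integer $t\ge1$ \emph{passes} if
\begin{equation}\label{eq:test}
\|(F_T^m)^{1/2}(I-F_t^m)Y\|_n^2\le
\frac{c\sigma^2}{n}\bigl(N_m(T)\vee\log\log n\bigr)
\qquad\text{for all }T\in\cT_t .
\end{equation}
Put $\tau_m=\min\{t: t\text{ passes}\}\wedge m$. Run through $\cM$ in increasing
order and break as soon as
\begin{equation}\label{eq:break}
\tau_m<m\qquad\text{and}\qquad\frac{\tilde c\log n}{m}\le\frac{N_m(\tau_m)}{n}.
\end{equation}
Return the last value $M$ visited, whether or not a break occurred, and
$\tau=\tau_M$.
\end{algo}

\section{Main Results}\label{sec:main}

\begin{assumption}[Noise]\label{as:noise}
For some $Q\ge1$ and all $q\ge1$,
$\EE[|\epsilon|^q\mid x]^{1/q}\le Q\sigma\sqrt q$.
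\end{assumption}

\begin{assumption}[Source Condition]\label{as:source}
$g^*=\Sigma^sh$ with $s\ge0$ and $\|h\|_{\cH}\le R$. We put $r=s+1/2$.
\end{assumption}

\begin{assumption}[Effective Dimension]\label{as:dim}
For some $b\in[0,1]$ and all $t>0$, $\cN_\Sigma(t)\le C_bt^b$.
\end{assumption}

We call $\sigma^2,r,b,R,E,Q,\kappa,c_\phi,c_r,C_b$ the \emph{model parameters}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:kernel}, \ref{as:filter} and
\ref{as:noise}--\ref{as:dim} hold with $b>0$, and let the qualification be at
least $r$. There are constants $C,c_0,\tilde c_0$, depending only on the model
parameters, with the following property. For all $c\ge c_0$,
$\tilde c\ge\tilde c_0$, $n\ge3$ and $\delta\in(0,1)$, the output of
Algorithm~\ref{alg} satisfies
\[
\|g^*-f_\tau^M\|_{L^2(\rho_x)}^2\le C\,c\;n^{-\frac{2r}{2r+b}}\log^3(e/\delta)
\]
with probability at least $1-\delta$.
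\end{theorem}

The original statement also admits $b=0$, where it claims the rate $1/n$. The
term $\log\log n$ in \eqref{eq:test} makes this impossible. The next result gives
the correct rate.

\begin{proposition}\label{prop:zero}
Let the hypotheses of Theorem~\ref{thm:main} hold, but with $b=0$.
\begin{enumerate}
\item[(i)] For $c>0$ and $\tilde c>C_b$, with probability at least $1-\delta$,
\[
\|g^*-f_\tau^M\|_{L^2(\rho_x)}^2\le\frac Cn\bigl(c\log\log n+\log^2(e/\delta)\bigr),
\]
where $C$ depends only on the model parameters.
\item[(ii)] There is such a model in which, for any fixed $c,\tilde c>0$ and all
large $n$, the squared error is at least $c\log\log n/(100n)$ with probability
at least $0.95$.
\end{enumerate}
\end{proposition}

\paragraph{Discussion.}
With $c=c_0$, Theorem~\ref{thm:main} is the main theorem of
\citet[Section~3]{NM26}, with $\log^3(e/\delta)$ in place of $\log^4(1/\delta)$.
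Their statement leaves the qualification implicit. Their proof uses qualification
$r\vee1$, and ours uses $r$. Their proof also lets $c$ and $\tilde c$ grow like
$\log(1/\delta)$, although their statement does not. Theorem~\ref{thm:main}
covers both readings: the tuning constants may be fixed, and taking $c$ of order
$\log(e/\delta)$ gives the fourth power of the logarithm. As in the original,
$\tilde c_0$ depends on the model parameters.

\section*{Conclusion}

The analysis of the multi-scale rule reduces to one sampling lemma, a noise bound
and a comparison of two estimators. We have not revisited the application to
neural networks in \citet{NM26}, nor their conjecture that $c=\tilde c=1$
suffices.

\appendix

\section{Proofs of the Main Results}\label{app:A}

\paragraph{Notation.}
Constants hidden in $\lesssim$ and $\asymp$ depend only on the model parameters.
In particular they do not depend on $n,\delta,c,\tilde c$. We assume $\kappa=1$,
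since replacing $K$ by $K/\kappa^2$ and $\phi_t(x)$ by
$\kappa^2\phi_t(\kappa^2x)$ changes neither the estimators nor the algorithm.
Then $\Sigma,\widehat\Sigma,\bK,\bK_m$ have trace at most $1$, and
$\|\bg\|_n\le\|g^*\|_\cH\le R$. Put
\[
t_*=n^{\frac1{2r+b}},\qquad t_m=t_*\wedge m,\qquad
\beta_m(t)=\|(I+t\bK_m)^{-r}\bg\|_n^2 .
\]
Let $u=\log(e/\delta)$ and $\ell=\log(C_0n^3/\delta)$, where the constant
$C_0\ge1$ is fixed in Section~\ref{sec:good}. Thus $\ell\ge2\vee\log n$ and
$\ell\lesssim u+\log n$.

\subsection{Proof Organization}

Assumption~\ref{as:filter} and the qualification give
\begin{equation}\label{eq:filter}
\phi_t(x)\asymp\frac t{1+tx},\qquad 0\le1-x\phi_t(x)\lesssim(1+tx)^{-r}.
\end{equation}
Hence
\begin{equation}\label{eq:basic}
N_m(t)\asymp\cN_{\bK_m}(t)\le t,\qquad \|(I-F_t^m)\bg\|_n^2\lesssim\beta_m(t).
\end{equation}
For fixed $m$ the matrices $F_t^m$ commute, lie between $0$ and $I$, and are
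nondecreasing in $t$. The function $N_m$ is nondecreasing, $\beta_m$ is
nonincreasing, and each changes by at most a constant factor when $t$ is doubled.

All probability in the proof of Theorem~\ref{thm:main} is contained in the next
statement. It does not involve the stopping rule, and is proved in
Section~\ref{sec:good}.

\begin{proposition}\label{prop:good}
There is a constant $c_1\lesssim1$ such that, with probability at least
$1-\delta$, the following hold for all $m\in\cM$:
\begin{align}
\|(F_t^m)^{1/2}\epsilon\|_n^2&\le c_1\sigma^2\,\frac{N_m(t)+\ell}n
 &&(1\le t\le n),\tag{G1}\label{G1}\\
N_m(t_m)&\lesssim t_*^b+\ell,\tag{G2}\label{G2}\\
\beta_m(t)&\lesssim u^2t^{-2r}+\frac{\log n}m+\frac{\ell^2}{tm}+\frac\ell n
 &&(1\le t\le m),\tag{G3}\label{G3}\\
t\,\|(I+t\bK_m)^{-1/2}\bg\|_n^2&\lesssim\ell
 &&(1\le t\le m),\tag{G4}\label{G4}\\
\|g^*-f\|_{L^2(\rho_x)}^2&\lesssim\|g^*-f\|_n^2
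 +\frac\ell n\bigl(1+\|f\|_{\cH_m}^2\bigr)
 &&(f\in\cH_m).\tag{G5}\label{G5}
\end{align}
\end{proposition}

\subsection{Proving the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Proposition~\ref{prop:good} with $m=M$, and drop this
index from $F,N,\beta$. Let $c\ge c_0:=1\vee3c_1$ and $\tilde c\ge1$. Set
\[
D=t_*^{-2r}+\frac\ell n=\frac{t_*^b+\ell}n,\qquad \Delta=u^2D+\frac{\ell^2}n .
\]
Let $T$ be the largest point of $\cT_\tau$ not exceeding $\tau\vee t_M$. Since
$\tau\vee t_M\le M\le n$,
\begin{equation}\label{eq:T}
\tau\vee(t_M/e)\le T\le M,\qquad\text{and either }T=\tau\text{ or }\tau<T\le t_M .
\end{equation}
By \eqref{G5},
\begin{equation}\label{eq:decomp}
\|g^*-f_\tau^M\|_{L^2(\rho_x)}^2\lesssim
\underbrace{\|\bg-F_TY\|_n^2}_{\text{(I)}}
+\underbrace{\|(F_T-F_\tau)Y\|_n^2}_{\text{(II)}}
+\underbrace{\frac\ell n\bigl(1+\|f_\tau^M\|_{\cH_M}^2\bigr)}_{\text{(III)}} .
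\end{equation}
We first record what the two criteria of the algorithm say about $\tau$ and $M$.

\medskip\noindent\textbf{The stopping time.}
We claim that
\begin{equation}\label{eq:late}
\frac{N(\tau)}n\lesssim\beta(\tau)+\frac\ell n .
\end{equation}
For $\tau=1$ this holds because $N(1)\lesssim1$. Otherwise $\tau-1$ violates
\eqref{eq:test} at some $T'\in[\tau-1,n]$, and \eqref{G1} gives
\[
\frac{c\sigma^2N(T')}n<\|F_{T'}^{1/2}(I-F_{\tau-1})Y\|_n^2
\le2\|(I-F_{\tau-1})\bg\|_n^2+2c_1\sigma^2\,\frac{N(T')+\ell}n .
\]
As $c\ge3c_1$, we get $N(\tau-1)/n\le N(T')/n\lesssim\beta(\tau-1)+\ell/n$. This
implies \eqref{eq:late}, since $\tau\le2(\tau-1)$.

\medskip\noindent\textbf{The number of features.}
Either \eqref{eq:break} holds at $M$, or $M=\max\cM\ge n/6$. In both cases
\begin{equation}\label{eq:width}
\frac{\log n}M\le\frac{N(\tau)}{\tilde c\,n}+\frac{6\log n}n .
\end{equation}
In particular $1/M\le(N(\tau)+6)/n$, and therefore
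\begin{equation}\label{eq:width2}
\frac1{\tau M}\lesssim\frac1n,\qquad t_M^{-2r}\lesssim D .
\end{equation}
The first bound uses $N(\tau)\lesssim\tau$. The second is clear if $t_M=t_*$. If
$t_M=M$, then $\tau\le t_M$, so $t_M^{-2r}\le1/M\le(N(t_M)+6)/n\lesssim D$ by
\eqref{G2}.

\medskip\noindent\textbf{Bounding (I).}
Using \eqref{eq:late} if $T=\tau$, and \eqref{G2} if $T\le t_M$, we obtain
\[
\frac{N(T)}n\lesssim\beta(T)+D .
\]
Inserting \eqref{eq:T}, \eqref{eq:width} and \eqref{eq:width2} into \eqref{G3},
we obtain
\[
\beta(T)\lesssim\Delta+\frac1{\tilde c}\cdot\frac{N(T)}n .
\]
If $\tilde c$ is at least a sufficiently large constant $\tilde c_0$, these two
inequalities give
\begin{equation}\label{eq:balance}
\beta(T)+\frac{N(T)}n\lesssim\Delta .
\end{equation}
By \eqref{eq:basic}, $F_T^2\le F_T$ and \eqref{G1}, it follows that
\begin{equation}\label{eq:I}
\text{(I)}\lesssim\beta(T)+\|F_T^{1/2}\epsilon\|_n^2\lesssim\Delta .
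\end{equation}

\medskip\noindent\textbf{Bounding (II).}
This term vanishes if $T=\tau$. Otherwise $\tau<M$, so $\tau$ passes. For
$0\le x\le y\le1$ we have $0\le y-x\le y(1-x)\le\sqrt y\,(1-x)$. Apply this in a
common eigenbasis of $F_\tau$ and $F_T$, and then use \eqref{eq:test} and
\eqref{eq:balance}:
\begin{equation}\label{eq:II}
\text{(II)}\le\|F_T^{1/2}(I-F_\tau)Y\|_n^2
\le\frac{c\sigma^2}n\bigl(N(T)\vee\log\log n\bigr)\lesssim c\Delta .
\end{equation}

\medskip\noindent\textbf{Bounding (III).}
We have
$\|f_\tau^M\|_{\cH_M}=\|\bK_M^{1/2}\phi_\tau(\bK_M)(\bg+\epsilon)\|_n$. By
\eqref{eq:filter}, $x\phi_\tau(x)^2\lesssim\tau/(1+\tau x)$ and
$x\phi_\tau(x)^2\lesssim\tau\,x\phi_\tau(x)$. Using the first bound for $\bg$ and
the second for $\epsilon$,
\begin{equation}\label{eq:III}
\|f_\tau^M\|_{\cH_M}^2\lesssim
\tau\|(I+\tau\bK_M)^{-1/2}\bg\|_n^2+\tau\|F_\tau^{1/2}\epsilon\|_n^2 .
\end{equation}
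The first term is $\lesssim\ell$ by \eqref{G4}. The second is
$\lesssim\tau\beta(\tau)+\ell$ by \eqref{G1}, \eqref{eq:late} and $\tau\le n$.
Since $r\ge1/2$, the quantity $\tau\beta(\tau)$ is at most the first term. Hence
$\text{(III)}\lesssim\ell^2/n\le\Delta$.

\medskip
The squared error is thus $\lesssim c\Delta\lesssim c\,u^3(t_*^b+\log^2n)/n$. For
$b>0$ we have $\log^2n\lesssim t_*^b$, and $t_*^b/n=n^{-2r/(2r+b)}$.
\end{proof}

\subsection{The Case $b=0$}

This subsection is not needed for Theorem~\ref{thm:main}. Part (i) reuses
estimates from Section~\ref{sec:good}.

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
(i) Letting $t\to\infty$ in Assumption~\ref{as:dim} gives $\rank\Sigma\le C_b$. A
positive random operator vanishes almost surely on the null space of its mean, so
passing to a sample average cannot increase the rank. Hence $\widehat\Sigma$,
$\bK$, $\bK_m$ and the integral operators of $K$ and $K_m$ on $L^2(\rho_x)$ all
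have rank at most $C_b$. It follows that $\cN_A\le2C_b$ in each of the three
settings of Section~\ref{sec:good}. Also $N_m\le C_b<\tilde c$, so
\eqref{eq:break} never holds, and $M=\max\cM\ge n/6$ is deterministic.

We now need only a bounded number of events, each failing with probability
$\lesssim e^{-\ell}$. So we may take $\ell=\log(C_0/\delta)$, with $C_0$ a large
constant. The events are these.
\begin{itemize}
\item The bounds \eqref{G4} and \eqref{G5} for $m=M$. Each comes from one use of
Lemma~\ref{lem:sampling}.
\item Proposition~\ref{prop:HW} for the projection onto the range of $\bK_M$.
This projection dominates every $F_t$, so
$\|F_t^{1/2}\epsilon\|_n^2\lesssim\ell/n$ for all $t$.
\item The bound \eqref{eq:bias} at $t=t_*\wedge M/(25\ell)\ge1/(25\ell)$. It
gives $\beta(t_M)\lesssim\ell^2/n$ when $\ell\le M$. For $\ell>M$ the same holds
because $\beta\le R^2$.
\end{itemize}
Choose $T$ as in \eqref{eq:T}, so that $\beta(T)\lesssim\beta(t_M)$. The
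inequalities in \eqref{eq:I}--\eqref{eq:III} that do not involve $\Delta$ are
deterministic. They give $\text{(I)}+\text{(III)}\lesssim\ell^2/n$ and
$\text{(II)}\lesssim c\log\log n/n$. Now apply \eqref{eq:decomp}.

(ii) Take $p=1$, $\varphi_1\equiv1$, $g^*\equiv1$, standard Gaussian noise and
$\phi_t(x)=t/(1+tx)$. Then $\cH$ consists of the constants and $\Sigma=I$, so the
hypotheses hold with $b=0$ and any $r\in[1/2,1]$. If $\bar y$ is the mean
response, then $f_t^m\equiv t\bar y/(1+t)$ for every $m$, and the left side of
\eqref{eq:test} is at most $\bar y^2/(1+t)^2$.

Put $\eta=(c\log\log n/n)^{1/2}$ and let $n$ be large. With probability at least
$0.95$ we have $|\bar y-1|\le2/\sqrt n\le1/2$. On this event
$t=\lceil2/\eta\rceil$ passes for every $m$, so $1+\tau\le4/\eta$. Therefore
\[
g^*-f_\tau^M=1-\bar y+\frac{\bar y}{1+\tau}
\ge\frac\eta8-\frac2{\sqrt n}\ge\frac\eta{10}.\qedhere
\]
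\end{proof}

\section{Technical Inequalities}\label{app:B}

\subsection{Operator Inequalities}

Bounds like (a) and (b) below are standard; see for instance \citet{RR17}. Part
(c) transfers the source condition. Its middle term carries no factor $\ell$,
which is why $\tilde c$ can be chosen independently of $\delta$.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $Z_1,\dots,Z_m$ be i.i.d.\ positive operators on a separable Hilbert space
with $\tr Z_i\le1$. Put $A=\EE Z_1$ and $B=\frac1m\sum_iZ_i$. Fix $t>0$,
$\ell\ge2$, $q\ge0$ and a vector $g$. Each of the following fails with
probability at most $(2\cN_A(t)+q+1)e^{-\ell}$. The implied constants depend only
on $q$.
\begin{enumerate}
\item[(a)] If $t\le m$, then $\cN_B(t)\lesssim\cN_A(t)+\ell$.
\item[(b)] If $t\le m/(25\ell)$, then $\frac12A_t\le B_t\le2A_t$.
\item[(c)] If $t\le m/(25\ell)$, then
\[
\|B_t^{-q}g\|^2\lesssim\|A_t^{-q}g\|^2+\frac tm\|A_t^{-1/2}g\|^2
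+\frac{\ell t}m\|A_t^{-1}g\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operator $G=tBB_t^{-1}$ satisfies $G\le I$ and $G\le tB$. Since
$I=tAA_t^{-1}+A_t^{-1}$,
\[
\cN_B(t)=\tr(tAA_t^{-1}G)+\tr(A_t^{-1}G)
\le\cN_A(t)+\frac1m\sum_it\tr(A_t^{-1}Z_i).
\]
The summands lie in $[0,t]$ and have mean $\cN_A(t)$, hence second moment at most
$t\cN_A(t)$. By Proposition~\ref{prop:vector} and $t\le m$, their average is
$\lesssim\cN_A(t)+\ell$.

(b) The operators $W_i=tA_t^{-1/2}Z_iA_t^{-1/2}$ satisfy $0\le W_i\le tI$,
$\EE W_i\le I$ and $\tr\EE W_i=\cN_A(t)$. So $X_i=W_i-\EE W_i$ has $\|X_i\|\le t$
and $\EE X_i^2\le t\,\EE W_i$. Proposition~\ref{prop:matrix} with $U=v=t$ and
$d=\cN_A(t)$ gives
\[
\|A_t^{-1/2}(B_t-A_t)A_t^{-1/2}\|\le\tfrac25+\tfrac1{25}<\tfrac12 .
\]

(c) Work on the event in (b), and let $k=\lfloor q+1/2\rfloor$. Telescoping the
vectors $B_t^{j-q}A_t^{-j}g$ for $j=0,\dots,k$ gives
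\begin{equation}\label{eq:telescope}
B_t^{-q}g=B_t^{k-q}A_t^{-k}g+\sum_{j=1}^kB_t^{j-1-q}\,t(A-B)A_t^{-j}g .
\end{equation}
The L\"owner--Heinz inequality \citep{P72} says that $0\le X\le X'$ implies
$X^\theta\le X'^{\,\theta}$ for $\theta\in[0,1]$. Since inversion reverses the
order, (b) yields $B_t^\theta\le2A_t^\theta$ for $|\theta|\le1$. Now
$|k-q|\le1/2$, and $j-1-q\le-1/2$ for $j\le k$. As $B_t\ge I$,
\eqref{eq:telescope} implies
\[
\|B_t^{-q}g\|\le\sqrt2\,\|A_t^{-q}g\|
+\sqrt2\sum_{j=1}^k\|tA_t^{-1/2}(A-B)A_t^{-j}g\| .
\]
Fix $j$ and put $z=A_t^{-j}g$. The $j$th norm in the sum is the distance of the
average of the vectors $\xi_i=tA_t^{-1/2}Z_iz$ from its mean. We have
$\|\xi_i\|\le t\|z\|$. From $Z_i^2\le Z_i$ and $tA\le A_t$ we get, for every unit
vector $y$,
\begin{align*}
\EE\|\xi_i\|^2&\le t^2\langle z,Az\rangle\le t\|A_t^{1/2}z\|^2
 \le t\|A_t^{-1/2}g\|^2,\\
\EE\langle y,\xi_i\rangle^2&\le t^2\|z\|^2\,\EE\|Z_iA_t^{-1/2}y\|^2\le t\|z\|^2 .
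\end{align*}
By Proposition~\ref{prop:vector} and $\ell t\le m$, the square of the $j$th norm
is $\lesssim\frac tm\|A_t^{-1/2}g\|^2+\frac{\ell t}m\|z\|^2$, except with
probability $e^{-\ell}$. Finally $\|z\|\le\|A_t^{-1}g\|$ and $k\le q+1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:good}}\label{sec:good}

We use Lemma~\ref{lem:sampling} in three settings. In each, $\tr Z_i\le1$ almost
surely by Assumption~\ref{as:kernel}.
\begin{itemize}
\item \emph{Inputs.} On $\cH$ take $Z_i=K(x_i,\cdot)\otimes K(x_i,\cdot)$ for
$i\le n$. Then $A=\Sigma$ and $B=\widehat\Sigma$.
\item \emph{Features}, given the inputs. On $\mathbb R^n$ let $Z_i$, $i\le m$, be
the Gram matrix, normalized by $1/n$, of the kernel
$\sum_k\varphi_k(x,\omega_i)\varphi_k(x',\omega_i)$. Then $A=\bK$ and $B=\bK_m$.
\item \emph{Sum kernel}, given the features. On $\cH\oplus\cH_m$ take
$Z_i=\frac12\psi_i\otimes\psi_i$ for $i\le n$, where
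$\psi_i=(K(x_i,\cdot),K_m(x_i,\cdot))$.
\end{itemize}
The lemma and Proposition~\ref{prop:HW} are invoked $\lesssim n^2$ times below,
always at deterministic values $t\le n$. Since $\cN_A(t)\le t$, each use fails
with probability $\lesssim ne^{-\ell}$. We fix $C_0$ so large that the total is
at most $\delta$.

\medskip\noindent\textbf{Proof of \eqref{G1}.}
For integer $t$, apply Proposition~\ref{prop:HW} to $F_t^m$, given the inputs and
the features. For other $t$, use $F_t^m\le F_{\lceil t\rceil}^m$ and
$N_m(\lceil t\rceil)\lesssim N_m(t)$.

\medskip\noindent\textbf{Proof of \eqref{G2}.}
Apply part (a) at $t_m$ to the features and to the inputs. Since
$\cN_{\bK}=\cN_{\widehat\Sigma}$, this gives
$N_m(t_m)\lesssim\cN_\Sigma(t_m)+\ell\lesssim t_*^b+\ell$.

\medskip\noindent\textbf{Proof of \eqref{G3}.}
Let $S:\cH\to\mathbb R^n$ be evaluation at the inputs, so that $\bK=SS^*$,
$\widehat\Sigma=S^*S$ and $\bg=Sg^*$. For $t>0$ and $q\in[1/2,r]$,
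\begin{equation}\label{eq:half}
\|(I+t\bK)^{-q}\bg\|_n^2=\|\widehat\Sigma^{1/2}\widehat\Sigma_t^{-q}g^*\|_\cH^2
\le t^{-1}\|\widehat\Sigma_t^{1/2-q}g^*\|_\cH^2 .
\end{equation}
For $q=1/2$ this is at most $R^2/t$. Now fix $0<t\le m/(25\ell)$. The source
condition gives $\|\Sigma_t^{1/2-q}g^*\|_\cH\le Rt^{1/2-q}$. So part (c) for the
inputs, with exponent $q-1/2$, shows that \eqref{eq:half} is
$\lesssim t^{-2q}+\ell/n$. We use this for $q=r$ and for $q=r\wedge1$. The second
choice gives
\[
\|(I+t\bK)^{-1}\bg\|_n^2\lesssim t^{-2r}+t^{-2}+\frac\ell n .
\]
Part (c) for the features, with exponent $r$, and $\ell t\le m$ now yield
\begin{equation}\label{eq:bias}
\beta_m(t)\lesssim t^{-2r}+\frac1m+\frac\ell{tm}+\frac\ell n .
\end{equation}

Next let $t\in[1,m]$. By rounding down, it suffices to treat integer $t$. We may
assume $\ell\le m$, since otherwise \eqref{G3} follows from $\beta_m\le R^2$.
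Apply \eqref{eq:bias} at $t\wedge m/(25\ell)$, which lies in $[t/(25\ell),t]$:
\[
\beta_m(t)\lesssim t^{-2r}+\Bigl(\frac\ell m\Bigr)^{2r}+\frac1m
+\frac{\ell^2}{tm}+\frac\ell n .
\]
If $r\ge1$, then $(\ell/m)^{2r}\le\ell^2/(tm)$. If $1/2\le r<1$, then
\[
\Bigl(\frac\ell m\Bigr)^{2r}\lesssim
\Bigl(\frac{\log n}m\Bigr)^{2r}+\Bigl(\frac um\Bigr)^{2r}
\le\frac{\log n}m+u^2t^{-2r}.
\]

\medskip\noindent\textbf{Proof of \eqref{G4}.}
The left side is nondecreasing in $t$, so take $t=m$. Put $t'=m/(25\ell)$. Part
(b) for the features and \eqref{eq:half} with $q=1/2$ give
\[
m\|(I+m\bK_m)^{-1/2}\bg\|_n^2\le2m\|(I+t'\bK)^{-1/2}\bg\|_n^2\le50R^2\ell .
\]

\medskip\noindent\textbf{Proof of \eqref{G5}.}
Apply part (b) to the sum kernel with $t=n/(25\ell)$. For any $f\in\cH_m$, the
vector $w=(g^*,-f)$ satisfies
\[
\langle w,Aw\rangle=\tfrac12\|g^*-f\|_{L^2(\rho_x)}^2,\qquad
\langle w,Bw\rangle=\tfrac12\|g^*-f\|_n^2 .
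\]
So $A_t\le2B_t$ gives
\[
\|g^*-f\|_{L^2(\rho_x)}^2\le2\|g^*-f\|_n^2
+\frac{50\ell}n\bigl(R^2+\|f\|_{\cH_m}^2\bigr).
\]
This proves Proposition~\ref{prop:good}.\qed

\subsection{Concentration Inequalities}

These are the three published tail bounds used above. In each, $\ell\ge2$ is
arbitrary and Hilbert spaces are separable.

\begin{proposition}[Hanson--Wright]\label{prop:HW}
Let $\epsilon\in\mathbb R^n$ have independent centered coordinates of variance
$\sigma^2$ with the moment bounds of Assumption~\ref{as:noise}. Let $0\le G\le I$
be a fixed matrix. With probability at least $1-2e^{-\ell}$,
\[
\epsilon^\top G\epsilon\le C_1Q^2\sigma^2(\tr G+\ell),
\]
where $C_1$ is an absolute constant.
\end{proposition}

This is \citet[Theorem~1.1]{RV13}, combined with $\|G\|\le1$ and
$\tr G^2\le\tr G$.

\begin{proposition}[Operator Bernstein]\label{prop:matrix}
Let $X_1,\dots,X_m$ be i.i.d.\ centered self-adjoint operators with
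$\|X_i\|\le U$, $\|\EE X_i^2\|\le v$ and $\tr\EE X_i^2\le vd$. With probability
at least $1-2de^{-\ell}$,
\[
\Bigl\|\frac1m\sum_iX_i\Bigr\|\le2\sqrt{\frac{v\ell}m}+\frac{U\ell}m .
\]
\end{proposition}

For matrices this is \citet[Theorem~4]{HKZ12}, applied to $\pm X_i$ with
deviation parameter $2\ell$. The hypotheses are preserved by compression to
finite-dimensional subspaces, so the operator case follows by a monotone limit.

\begin{proposition}[Talagrand--Bousquet]\label{prop:vector}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ vectors in a Hilbert space with
$\|\xi_i\|\le U$ and $\EE\langle y,\xi_i\rangle^2\le v$ for all unit vectors $y$.
With probability at least $1-e^{-\ell}$,
\[
\Bigl\|\frac1m\sum_i\xi_i-\EE\xi_1\Bigr\|
\le4\sqrt{\frac{\EE\|\xi_1\|^2}m}+\sqrt{\frac{2v\ell}m}+\frac{3U\ell}m .
\]
\end{proposition}

This is \citet[Theorem~2.1]{BBM05} with $\alpha=1$, for the class
$\{\langle y,\cdot\rangle:\|y\|\le1\}$. Its Rademacher average is at most
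$(\EE\|\xi_1\|^2/m)^{1/2}$ by Jensen's inequality.

\end{document}
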